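\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}

\title{Uniqueness and multiplicity of smooth equilibrium portfolios\\ for mixed CRRA betweenness preferences}
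\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Xia and Zhang found a closed-loop equilibrium portfolio $\hat u(t)$ for CRRA betweenness preferences and showed that it is unique among continuous state-independent strategies. We determine how far this uniqueness extends among strategies that are smooth functions, with bounded derivatives, of time and $\log(X/S^\theta)$, where $X$ is wealth and $S$ is the stock price. The market has one stock with constant volatility and smooth nonvanishing drift, and the preference is generated by a compactly supported mixture of CRRA utilities. If $\hat u$ does not take the value $\theta$ on $(0,T]$, then it is the only equilibrium in this class. This covers smooth feedback on wealth alone. If the mixture is nondegenerate and $\hat u'$ never vanishes, then every other $\theta$ admits a continuum of equilibria arbitrarily close to $\hat u$, and for some $\theta$ the initial self strictly prefers them to $\hat u$. With constant market coefficients, these hypotheses hold for every horizon and every such nondegenerate mixture of relative risk aversions at least one.

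\noindent\textbf{Mathematics Subject Classification (2020)}: 91G10, 93E20, 35A02\\
\noindent{\small\textbf{Keywords:}} implicitly defined objective function, closed-loop equilibrium, nonuniqueness, portfolio selection, betweenness preference
\end{abstract}

\section{Introduction}
This paper asks whether an investor with an implicitly defined objective function, as in \eqref{J} below, has only one time-consistent portfolio. Such objectives represent the betweenness preferences of \cite{Chew,Dekel} and generally violate Bellman's principle. The usual solution concept is then the intra-personal equilibrium of \cite{Strotz}, whose continuous-time form is developed in \cite{EL,BKM,HJ}. Whether this concept determines the investor's behavior depends on its uniqueness.

Liang, Xia and Zhang \cite{LXZ} characterize closed-loop equilibria for implicitly defined objectives in a general diffusion model. For constant-relative-risk-aversion (CRRA) betweenness preferences they obtain a deterministic equilibrium portfolio $\hat u$, which in the unconstrained case is the open-loop equilibrium of \cite{LXY}. They prove uniqueness among continuous state-independent strategies, and \cite{LWX} treats right-continuous deterministic strategies. These results leave open whether a strategy that actually uses its feedback can be an equilibrium.

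For other sources of time inconsistency, uniqueness is known for open-loop equilibria of scalar linear-quadratic problems \cite{HJZ}. It is also known for uniformly parabolic equilibrium HJB equations, locally in time \cite{LP} and, for costs depending on the initial time, globally \cite{LMW1}. The closest multiplicity results that we know on a finite horizon are the following. In \cite{CLWX}, a random risk aversion with infinite mean can yield infinitely many deterministic equilibria, through a non-Lipschitz ordinary differential equation. In \cite{LMW2}, non-exponential discounting combined with a suitably chosen degenerate diffusion and smooth costs yields two classical solutions. In the present paper no data are chosen for the purpose: the market is the Black--Scholes market, and the preferences are those in the examples of \cite{LXZ}.

We let the investor compare her wealth $X$ with a fund that keeps the fraction $\theta$ in the stock $S$. Equivalently, her strategy is a smooth function of time and $\log(X/S^\theta)$. The stock price enters neither her objective nor her investment opportunities. Our first result is that $\hat u$ remains the unique equilibrium in this class when it does not take the value $\theta$ on $(0,T]$. Our second and main result is the converse, for nondegenerate mixtures of CRRA utilities with $\hat u'\neq0$: if $\theta=\hat u(t_0)$ with $t_0>0$, then a continuum of smooth equilibria branch off from $\hat u$ at the date $t_0$, going backward in time. They are bounded, each self faces a strictly concave local problem, and for small $t_0$ they strictly improve the initial certainty equivalent. Hence the uniqueness in \cite{LXZ} cannot be extended to feedback on $(X,S)$, even in an arbitrarily small smooth neighborhood of $\hat u$.

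The construction is a cascade from infinitely high to low frequencies. This idea comes from dispersive and fluid equations \cite{Christ,CP,CDP}; a scheme combining linear growth, quadratic transfer and compactness of finite cascades appears in \cite{HQSZ}. Nonuniqueness of smooth solutions of nonlinear analytic systems goes back to \cite{Metivier}, and our control of the harmonics of an unstable mode is in the spirit of \cite{Grenier}. No result of these papers is used. What we add is an instability of the equilibrium equation, a nonvanishing quadratic transfer, and weights that allow the two to be iterated.

Section \ref{sec:model} presents the model, and Section \ref{sec:char} derives the equilibrium equation. Section \ref{sec:main} contains the two theorems and the construction. Section \ref{sec:app} applies them to mixed CRRA utility and weighted utility. The remaining proofs are in the appendix.

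\section{The model}\label{sec:model}
\subsection{Notation}
We write $C_b^\infty$ for the smooth functions on $[0,T]\times\R$ that are bounded together with each derivative. Fix a compact interval $I\subset(-\infty,1)$ of positive length. Let $E=C^1(I;\mathbb C)$, a Banach algebra under $\|h\|=\sup|h|+\sup|h'|$. The variable in $I$ is denoted by $\gamma$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the market, the horizon and the preference, and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{Problem formulation}
The interest rate is zero. Let $W$ be a one-dimensional Brownian motion, let $\sigma>0$ be constant, let $\mu\in C^\infty([0,T])$ have no zero, and put $\kappa=\mu/\sigma$. The stock price and the wealth satisfy
\[
dS=S\big(\mu(t)dt+\sigma dW\big),\qquad dX^{\bu}=X^{\bu}\,\bu(t,X^{\bu},S)\big(\mu(t)dt+\sigma dW\big).
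\]
Let $U_\gamma(x)=(x^\gamma-1)/\gamma$, with $U_0=\log$, and let $\bF$ be a probability measure on $I$. As in \cite[Example 4.9]{LXZ}, the objective $J=J(t,x,s;\bu)$ is the solution of
\begin{equation}\label{J}
\mathbb E\left[F\left(\frac{X^{\bu}(T)}{J}\right)\,\middle|\,X^{\bu}(t)=x,\ S(t)=s\right]=0,\qquad F:=\int U_\gamma\,\bF(d\gamma).
\end{equation}
The next definition is that of \cite{LXZ}, written for the state $(X,S)$.

\begin{definition}
A function $\bu:[0,T]\times(0,\infty)^2\to\R$ is \emph{admissible} if it is bounded, right continuous in $t$, and locally Lipschitz in $(x,s)$ uniformly in $t$. For admissible $\bu,\bu'$, let $\bu_{t,\varepsilon,\bu'}$ equal $\bu'$ on $[t,t+\varepsilon)$ and $\bu$ at other times. We call $\bu$ an \emph{equilibrium} if
\[
\limsup_{\varepsilon\downarrow0}\frac{J(t,x,s;\bu_{t,\varepsilon,\bu'})-J(t,x,s;\bu)}{\varepsilon}\le0
\]
for all $t<T$, all $x,s>0$ and all admissible $\bu'$.
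\end{definition}

For $\theta\in\R$, let $\U_\theta$ be the set of strategies
\[
\bu(t,x,s)=\psi\big(t,\log(x/s^\theta)\big),\qquad \psi\in C_b^\infty .
\]
Thus $\U_0$ consists of smooth feedbacks on wealth alone. An equilibrium in $\U_\theta$ has to withstand all admissible deviations, not only those in $\U_\theta$.

\section{Characterization of equilibrium strategies}\label{sec:char}
Fix $\theta$ and put $z=\log(x/s^\theta)-\frac12\sigma^2\theta(1-\theta)t$. We describe $\bu\in\U_\theta$ by its exposure $a(t,z)=\sigma\bu(t,x,s)$. With $\tilde a=a-\sigma\theta$, the process corresponding to $z$ satisfies
\[
dZ=\big(\tilde a(\kappa-\sigma\theta)-\tfrac12\tilde a^2\big)dt+\tilde a\,dW .
\]
For a function $V(t,z,\gamma)$, let
\[
\cH(t,a,V)=\tfrac12\tilde a^2(V_{zz}-V_z+\gamma V_z^2)+\tilde a(\kappa-\sigma\theta+\gamma a)V_z+a\kappa-\tfrac12(1-\gamma)a^2 .
\]
For real $h\in C(I)$, define a number $\cJ[h]$ and a probability measure $\pi[h]$ by
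\[
\int U_\gamma\big(e^{h(\gamma)-\cJ[h]}\big)\bF(d\gamma)=0,\qquad \pi[h](d\gamma)\ \propto\ e^{\gamma(h(\gamma)-\cJ[h])}\bF(d\gamma).
\]
By the implicit function theorem, both extend holomorphically near each real $h$, and the derivative of $\cJ$ at $h$ is integration against $\pi[h]$. The following lemma is the form that \cite[Theorem 3.4]{LXZ} takes here. We prove it because our state space is $(0,\infty)^2$.

\begin{lemma}\label{lem:char}
Let $\bu\in\U_\theta$ have exposure $a$. For each $\gamma$, the equation
\begin{equation}\label{V}
-V_t=\cH(t,a(t,z),V),\qquad V(T,\cdot)=0,
\end{equation}
has a unique solution in $C_b^\infty$. It is smooth in $(t,z,\gamma)$ with bounded derivatives, and $J(t,x,s;\bu)=xe^{\cJ[V(t,z)]}$. The strategy $\bu$ is an equilibrium if and only if, for all $t<T$ and $z$, the number $a(t,z)$ maximizes
\[
a'\longmapsto\int\cH(t,a',V)\,d\pi[V(t,z)].
\]
\end{lemma}
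\begin{proof}
The substitution $p=U_\gamma(e^V)$ turns \eqref{V} into the linear equation
\[
-p_t=\tfrac12\tilde a^2(p_{zz}-p_z)+\tilde a(\kappa-\sigma\theta+\gamma a)p_z+\big(a\kappa-\tfrac12(1-\gamma)a^2\big)(1+\gamma p),\qquad p(T,\cdot)=0.
\]
Solutions of stochastic differential equations with $C_b^\infty$ coefficients are differentiable to every order in the initial point and in parameters, with bounded moments of the derivatives \cite{Kunita}. Hence the Feynman--Kac formula gives a solution with the stated regularity, and It\^o's formula gives uniqueness. Moreover, $1+\gamma p$ is the expectation of the exponential of a uniformly bounded random variable, so it is bounded away from zero. This yields $V$.

Under any admissible strategy with exposure $a'$, and for $\zeta>0$, the drift of $U_\gamma(Xe^{V(t,Z)}/\zeta)$ is
\begin{equation}\label{drift}
(Xe^{V}/\zeta)^\gamma\big(\cH(t,a',V)-\cH(t,a,V)\big).
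\end{equation}
Its local martingale part is a martingale, since $a'$ is bounded. Taking $a'=a$ shows that the conditional expectation of $F(X^{\bu}(T)/\zeta)$ is $f(\zeta):=\int U_\gamma(xe^V/\zeta)\,d\bF$. This gives the formula for $J$. Under $\bu_{t,\varepsilon,\bu'}$ the same expectation equals
\[
f(\zeta)+\varepsilon\int(xe^V/\zeta)^\gamma\big(\cH(t,a',V)-\cH(t,a,V)\big)d\bF+o(\varepsilon),\qquad a'=\sigma\bu'(t,x,s),
\]
locally uniformly in $\zeta$, by dominated convergence. Since $\zeta f'(\zeta)=-\int(xe^V/\zeta)^\gamma d\bF<0$, the difference quotient of $J$ tends to $J\int(\cH(t,a',V)-\cH(t,a,V))\,d\pi[V]$.
\end{proof}

In particular, the state-independent equilibrium of \cite[Theorem 4.5]{LXZ} is $\hat u=\hat a/\sigma$, where
\begin{equation}\label{base}
\hat a=\frac{\kappa}{\int(1-\gamma)\,d\pi[\hat V]},\qquad -\hat V_t=\hat a\kappa-\tfrac12(1-\gamma)\hat a^2,\qquad \hat V(T)=0 .
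\end{equation}
It is smooth and never zero.

We now write the equilibrium condition as an equation for the deviation from \eqref{base}. Fix $t_0\in(0,T]$ and regard all functions of time as functions of $\tau=t_0-t$. Let $\av{h}=\av{h}_\tau=\int h\,d\pi[\hat V]$ and
\[
\nu=\hat a-\sigma\theta,\qquad R=\av{1-\gamma},\qquad b=\kappa-(1-\gamma)\hat a=\hat a(\gamma-\av\gamma),\qquad q=\av{b^2}.
\]
Note that $\av b=0$. Put $v=V-\hat V$, $\delta=a-\hat a$ and $P=v_{zz}+\gamma v_z^2$. Expanding $\cH$ in $\delta$ turns \eqref{V} into
\begin{equation}\label{v}
v_\tau=\tfrac12\nu^2(P+v_z)+\nu bv_z+\delta(b+H_1)-\tfrac12\delta^2H_2,
\end{equation}
where $H_1=\nu P+(b+\gamma\nu)v_z$ and $H_2=1-\gamma-P+(1-2\gamma)v_z$. When $v,v_z,v_{zz}$ are small, the maximization in Lemma \ref{lem:char} is strictly concave and is equivalent to
\begin{equation}\label{delta}
\delta=\frac{\int(b+H_1)\,d\pi[\hat V+v]}{\int H_2\,d\pi[\hat V+v]} .
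\end{equation}
Substituting \eqref{delta} into \eqref{v} gives an equation for the $E$-valued function $v(\tau,z)$:
\begin{equation}\label{main}
v_\tau=\cL v+\cN(\tau;v,v_z,v_{zz}),\qquad \cL v=\tfrac12\nu^2(v_{zz}+v_z)+\nu bv_z+b\,\ell .
\end{equation}
Here $\ell$ is the linear part of \eqref{delta}:
\begin{equation}\label{ell}
R\,\ell=\av{\nu v_{zz}+(b+\gamma\nu)v_z}+\av{\gamma b(v-\av v)} .
\end{equation}
The map $\cN$ is smooth in $\tau$. It is holomorphic and bounded on a ball of $E^3$ that does not depend on $\tau$, and it vanishes to second order at $0$. We denote its quadratic part by $\cQ$.

\section{Uniqueness and multiplicity}\label{sec:main}
\subsection{Main results}
\begin{theorem}\label{thm:uniq}
If $\hat u(t)\ne\theta$ for all $t\in(0,T]$, then $\hat u$ is the only equilibrium in $\U_\theta$. In particular, it is the only equilibrium in $\U_0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:uniq}.\end{proof}

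For the converse we need the following assumption, which is verified in Section \ref{sec:app}.

\begin{assumption}\label{ass}
$\bF$ is not a Dirac measure, and $\hat u'(t)\ne0$ for all $t\in[0,T]$.
\end{assumption}

\begin{theorem}\label{thm:mult}
Suppose that Assumption \ref{ass} holds. Let $t_0\in(0,T]$ and $\theta=\hat u(t_0)$.
\begin{itemize}
\item[(i)] For every $k\in\mathbb N$ and $\varepsilon>0$, there is a continuum of equilibria $\bu=\psi(t,\log(x/s^\theta))$ in $\U_\theta$ such that $\bu=\hat u$ on $[t_0,T]$ and $\|\psi-\hat u\|_{C^k([0,T]\times\R)}<\varepsilon$.
\item[(ii)] There is $t_*>0$, depending only on the market, the horizon and the preference, such that for $t_0\le t_*$ the equilibria in (i) can be chosen with
\[
J(0,x,s;\bu)>J(0,x,s;\hat u)\quad\text{for all }x,s>0.
\]
\end{itemize}
Consequently, the equilibrium in $\U_\theta$ is unique if and only if $\theta\notin\hat u((0,T])$.
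\end{theorem}

In the rest of this section, Assumption \ref{ass} holds and $\theta=\hat u(t_0)$. Then $|\nu(\tau)|\asymp\tau$ and $q\asymp R\asymp1$ on $[0,t_0]$. These bounds, and hence all constants below, are uniform in $t_0$.

The mechanism can be seen from $w=\av v$ and $g=\av{bv}$. The leading terms of the linearized equation are
\[
w_\tau=\tfrac12\nu^2w_{zz}+\nu g_z,\qquad g_\tau=\tfrac12\nu^2g_{zz}+\frac qR(\nu w_{zz}+g_z).
\]
At frequencies $1\ll\xi\ll\nu^{-2}$, one branch has $g_z\approx-\nu w_{zz}$, so $w$ obeys a \emph{backward} heat equation. As $|\nu|\asymp\tau$, frequency $\xi$ is amplified by a factor $e^{c\sqrt\xi}$ until $\tau\asymp\xi^{-1/2}$, and is damped afterwards. Every single mode grows only by a finite factor, so the linearized equation does not branch. But two neighboring modes at their peak generate their difference frequency, which is amplified later. We chain infinitely many such events. The lemmas below make this precise.

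\subsection{Amplification and transfer}
Let $\cL_\xi(\tau)$ be the bounded operator on $E$ obtained from $\cL$ by replacing $\partial_z$ with $i\xi$. Let $\Gamma_\xi(\tau,\tau')$ be the propagator of $v'=\cL_\xi v$. Define
\[
\phi(y)=\Big(\frac{1+\sqrt{1+16y}}2\Big)^{-1/2}-\frac12,\qquad \rho(r)=r^2\phi(r^4),\qquad \Phi(r)=\int_r^\infty\rho^+(r')\,dr' .
\]
The function $\rho$ is positive on $(0,r_*)$, has a simple zero at $r_*=3^{1/4}$, and is negative afterwards. With $\alpha=q(0)/R(0)$ and $\nu_1=\nu'(0)$, put
\[
r_\xi(\tau)=|\nu_1|\tau\sqrt{\frac{|\xi|}{\alpha}},\quad \Lambda(\xi)=\frac{\alpha^{3/2}\sqrt{|\xi|}}{|\nu_1|},\quad \lambda(\tau,\xi)=\alpha|\xi|\rho^+(r_\xi(\tau)),\quad L(\xi)=\Lambda(\xi)\Phi(0).
\]
Then $\int_0^\infty\lambda(\tau,\xi)d\tau=L(\xi)\asymp\sqrt{|\xi|}$. Since $\rho^+$ is Lipschitz and compactly supported, $\lambda$ is Lipschitz in $\xi$, uniformly in $\tau$. We call $h\in E\setminus\{0\}$ \emph{$N$-good} if $\|h\|\le N^{1/4}|\av h_{1/N}|$.

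\begin{lemma}\label{lem:lin}
There are $K,c_0>0$ such that, with $D(\tau,\xi)=c_0\tau^2\xi^2\mathbf 1_{\{\tau^2|\xi|\ge K^2\}}$, the following hold.
\begin{itemize}
\item[(i)] For $\xi\in\mathbb Z$ and $0<\tau'\le\tau\le t_0$,
\[
\|\Gamma_\xi(\tau,\tau')\|\le\frac C{\tau'}\exp\int_{\tau'}^\tau(\lambda-2D)(\tau'',\xi)\,d\tau''.
\]
\item[(ii)] If $N$ is large, $h$ is $N$-good and $r_N(\tau)=r_*$, then $|\av{\Gamma_N(\tau,1/N)h}_\tau|\ge ce^{L(N)}|\av h_{1/N}|$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:lin}.\end{proof}

Let $M$ be a large integer, $N=M^4$, and let $0\le\xi\le2M$ be an integer. For $h_1,h_2\in E$, put $v_1=\Gamma_{N+\xi}(\cdot,1/N)h_1$ and $v_2=\Gamma_N(\cdot,1/N)h_2$. Let $Q_{12}(\tau)$ be the coefficient of $e^{i\xi z}$ in $\cQ$ evaluated at $v_1e^{i(N+\xi)z}+\bar v_2e^{-iNz}$. The amplitude that these two modes pass to frequency $\xi$ is the sesquilinear expression
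\[
\cB_{N,\xi}(h_1,h_2)=\int_{1/N}^{1/M}\Gamma_\xi(1/M,\tau)Q_{12}(\tau)\,d\tau .
\]

\begin{lemma}\label{lem:quad}
Let $h=\cB_{N,\xi}(h_1,h_2)$. For large $M$, we have $\|h\|\le N^Ce^{2L(N)}\|h_1\|\|h_2\|$. If $h_1$ and $h_2$ are $N$-good, then
\[
N^{-C}e^{2L(N)}\|h_1\|\|h_2\|\le\|h\|\le C|\av h_{1/M}|,
\]
so $h$ is $M$-good. If in addition $\xi=0$ and $h_1=h_2$, then $h$ is real and $\av h_{1/M}>0$.
\end{lemma}
\begin{proof}See Appendix \ref{app:quad}.\end{proof}

\subsection{Control of the other frequencies}
The nonlinearity also creates harmonics, and for small $\tau$ the $j$-th harmonic grows about $j^2$ times as fast as the fundamental mode. The next lemma gives a subadditive bound for their remaining growth that is exact for the fundamental mode.

\begin{lemma}\label{lem:Om}
There are functions $\Omega_j:[0,\infty)\to[0,\infty)$, $j\in\mathbb Z$, that are even and subadditive in $j$, nondecreasing in $|j|$, and satisfy
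\[
\Omega_0=0,\qquad\Omega_1=\Phi,\qquad -\Omega_j'(r)\ge j^2r^2\phi^+(j^2r^4).
\]
The numbers $\varpi_j=\Omega_j(0)/\Phi(0)$ satisfy $\varpi_j\le0.95|j|$ for $|j|\ge2$, and $\varpi_j/|j|\to0$ as $|j|\to\infty$.
\end{lemma}
\begin{proof}
Let $\vartheta_l=(l^2+(l-1)^2)^{1/4}$, $d_l=(2l-1)\vartheta_l^{-3}$ and $\Omega_j(r)=\sum_{l=1}^{|j|}d_l\Phi(\vartheta_lr)$. We have $d_1=1$ and $d_2=3\cdot5^{-3/4}<0.9$. Also $d_l=2^{3/4}y(1+y^2)^{-3/4}$ with $y=2l-1$, which decreases to $0$ for $y\ge\sqrt2$. So the summands decrease in $l$, and everything follows except the differential inequality. The function $\phi^+$ is convex, and $l^4=(l-1)^4+(2l-1)\vartheta_l^4$. Hence
\[
l^2\phi^+(l^2r^4)-(l-1)^2\phi^+((l-1)^2r^4)\le(2l-1)\phi^+(\vartheta_l^4r^4).
\]
Multiply by $r^2$ and sum over $l\le|j|$.
\end{proof}

Let $\mathbb G$ be a subgroup of $\mathbb Z$. A \emph{weight} on $[\tau_1,\tau_2]\subset(0,t_0]$ is a function $\omega:[\tau_1,\tau_2]\times\mathbb G\to[0,\infty)$ that is even and subadditive in $\xi$, vanishes at $\xi=0$, and satisfies
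\begin{equation}\label{weight}
\omega(\tau,\xi)-\omega(\tau',\xi)\le\int_{\tau'}^\tau(D-\lambda)(\tau'',\xi)\,d\tau'',\qquad\tau'\le\tau .
\end{equation}
For $v=\sum_{\xi\in\mathbb G}v^\xi e^{i\xi z}$, let
\[
\|v\|_{\omega(\tau)}=\sum_\xi(1+\xi^2)e^{\omega(\tau,\xi)}\|v^\xi\|,\qquad \tn v=\sum_\xi(1+\xi^2)\sup_\tau e^{\omega(\tau,\xi)}\|v^\xi(\tau)\| .
\]

\begin{lemma}\label{lem:solve}
There is $C$ with the following property. Let $\omega$ be a weight on $[\tau_1,\tau_2]$ with $\tau_1\le1/2$, and let $\varrho\le\tau_1^C$. Let $f,f'$ be real functions with $\|f\|_{\omega(\tau_1)}\le\varrho$ and $\|f'\|_{\omega(\tau_1)}\le\varrho^3$. Then \eqref{main} has a real classical solution on $[\tau_1,\tau_2]$ with $v(\tau_1)=f+f'$, and
\[
\tn v\le\tau_1^{-C}\varrho,\qquad \tn{v-v^{(1)}-v^{(2)}}\le\tau_1^{-C}\varrho^3 .
\]
Here $v^{(1)}_\tau=\cL v^{(1)}$ with $v^{(1)}(\tau_1)=f$, and $v^{(2)}_\tau=\cL v^{(2)}+\cQ(v^{(1)})$ with $v^{(2)}(\tau_1)=0$.
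\end{lemma}
\begin{proof}See Appendix \ref{app:solve}.\end{proof}

\subsection{Proof of Theorem \ref{thm:mult}}
Let $N_0$ be a large integer, and define
\[
N_n=N_{n-1}^4,\qquad L_n=L(N_n),\qquad A_0=L_0,\qquad A_n=L_n+\tfrac12A_{n-1},\qquad\eta=\tfrac1{100}.
\]
The symbol $o(\cdot)$ refers to $N_0\to\infty$ and is uniform in all indices. Thus $L_{n-1}=o(L_n)$, $\log N_n=o(L_{n-1})$ and $L_n\le A_n=(1+o(1))L_n$. \emph{Stage $n$} is the interval $[1/N_n,1/N_{n-1}]$ for $n\ge2$, and stage $1$ is $[1/N_1,t_0]$. The main frequencies of stage $n$ form the set
\[
\Xi_1=\{N_1\},\qquad \Xi_n=N_n+(\{0\}\cup\Xi_{n-1})=\{N_n+\dots+N_l:1\le l\le n\}.
\]
We have $\Xi_n\subset[N_n,2N_n)$, and $\Xi_n$ generates $\mathbb G:=N_1\mathbb Z$. Fix $\bar n\ge2$. We construct a solution on $[1/N_{\bar n},t_0]$ with bounds independent of $\bar n$.

\paragraph{Step 1: the main amplitudes.}
For $\xi\in\Xi_{\bar n}$, let $h_{\bar n}^\xi\in E$ be a positive constant. For $n=\bar n,\dots,2$, define
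\[
h_{n-1}^\xi=\cB_{N_n,\xi}\big(h_n^{N_n+\xi},h_n^{N_n}\big),\qquad\xi\in\Xi_{n-1}.
\]
By Lemma \ref{lem:quad}, each $h_n^\xi$ is nonzero and satisfies $\|h^\xi_n\|\le C|\av{h_n^\xi}_{1/N_n}|$. The vector $h_n^{N_n}$ is proportional to the constant with index $N_{\bar n}+\dots+N_n$. Otherwise it depends only on the constants with smaller index. We can therefore choose the constants successively so that $\|h_n^{N_n}\|=e^{-A_n}$ for $n=\bar n,\dots,1$. Since $2A_n-2L_n=A_{n-1}$, Lemma \ref{lem:quad} gives
\[
\log\|h_n^{N_n+\xi}\|+A_n=\log\|h_{n-1}^\xi\|+A_{n-1}+O(\log N_n).
\]
As $\sum_{l\le n}\log N_l\le2\log N_n$, it follows that
\begin{equation}\label{size}
N_n^{-C}e^{-A_n}\le\|h_n^\xi\|\le N_n^Ce^{-A_n},\qquad\xi\in\Xi_n,\quad 1\le n\le\bar n.
\end{equation}

\paragraph{Step 2: the weights.}
A \emph{word of level $n$} is a formal sum $\pm\xi_1\pm\dots\pm\xi_p$ with letters $\xi_l\in\Xi_n$ and length $p\ge0$. Its \emph{charge} $j$ is the number of plus signs minus the number of minus signs. For $n\ge2$, abbreviate $N=N_n$, $M=N_{n-1}$ and $L=L_{n-1}$. The value $\xi$ of the word then satisfies $|\xi-jN|\le2Mp$. On stage $n$, define the \emph{cost} of the word as
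\[
\Lambda(N)\Omega_j(r_N(\tau))+\beta(\tau)p+\chi(\tau)|j|N/M,
\]
where
\[
\chi(\tau)=\eta^2L(2M\tau-1)^+,\qquad\beta(\tau)=(\tfrac12-\eta)L-4\chi(\tau)-C_0M\tau,
\]
and $C_0$ is twice the Lipschitz constant of $\lambda$ in $\xi$. Note that $\beta\ge0.48L$. On stage $1$, the cost is $\Lambda(N_1)\Omega_j(r_{N_1}(\tau))+p$. Let $\omega_n(\tau,\xi)$ be the infimum of the costs of the words of level $n$ with value $\xi$.

We check that $\omega_n$ is a weight. Subadditivity follows by concatenating words, and it suffices to prove \eqref{weight} for each cost. By Lemma \ref{lem:Om}, the derivative of the first term of the cost is at most $-\lambda(\tau,jN_n)$. This settles $n=1$. For $n\ge2$, we have $\lambda(\tau,\xi)\le\lambda(\tau,jN)+C_0Mp$, so the derivative of the cost is at most
\[
-\lambda(\tau,\xi)+\chi'(\tau)\big(|j|N/M-4p\big).
\]
If the last term is positive, then $j\neq0$, $\tau\ge1/(2M)$ and $|\xi|\ge|j|N/2$. The term is then at most $2\eta^2L|j|N$, whereas $D(\tau,\xi)\ge cj^2NM^2$. Since $L\asymp\sqrt M$, \eqref{weight} follows.

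We need three more properties of these weights. The last two are for $n\ge2$:
\begin{align}
\omega_n(\tau,\xi)&\ge|\xi|/(2N_n)&&\text{for all }\xi\in\mathbb G,\label{w1}\\
\omega_n(1/M,\xi)&\ge(1-2\eta-8\eta^2)L-2C_0&&\text{for }\xi\in\Xi_{n-1},\label{w2}\\
\omega_n(1/M,\xi)&\ge\omega_{n-1}(1/M,\xi)&&\text{for }\xi\notin\pm\Xi_{n-1}.\label{w3}
\end{align}
The first holds because each cost is at least $p$. The second holds because a word of level $n$ with value in $\Xi_{n-1}$ has $p\ge2$.

To prove \eqref{w3}, take a word of level $n$ with value $\xi$. At time $1/M$ it costs at least
\begin{equation}\label{cost}
0.48Lp+\eta^2L|j|N/M .
\end{equation}
Subtract $N$ from each letter and delete the letters that become zero. This gives a word of level $n-1$ with value $\xi-jN$, length at most $p$, and charge $j'$ with $|j'|\le(p+|j|)/2$. At time $1/M$, which is the start of stage $n-1$, the new word costs at most $L\varpi_{j'}+o(L)p$. There are three cases.
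\begin{description}
\item[Case 1:] $j=0$ and $p\le2$. Then $j'=0$, because $|j'|=1$ would mean $\xi\in\pm\Xi_{n-1}$.
\item[Case 2:] $j=0$ and $p\ge4$. Then $\varpi_{j'}\le\varpi_{p/2}\le0.475p$.
\item[Case 3:] $j\ne0$. Then $\varpi_{j'}\le0.475p+2|j|$. Append $|j|N/M$ letters $M$, with the sign of $j$, to restore the value $\xi$. As $\varpi_l=o(l)$ for large $l$, this costs $o(L)|j|N/M$.
\end{description}
In each case we obtain a word of level $n-1$ with value $\xi$ whose cost does not exceed \eqref{cost}. This proves \eqref{w3}.

\paragraph{Step 3: passing through the stages.}
We show by downward induction that the solution reaches time $1/N_n$ in the form
\begin{equation}\label{ind}
\begin{gathered}
v(1/N_n)=f_n+f_n',\qquad f_n=\sum_{\xi\in\Xi_n}2\re\big(\tilde h_n^\xi e^{i\xi z}\big),\\
\|\tilde h_n^\xi-h_n^\xi\|\le e^{-\eta L_n/4}\|h_n^\xi\|,\qquad\|f_n'\|_{\omega_n(1/N_n)}\le e^{-\eta L_n/4}.
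\end{gathered}
\end{equation}
For $n=\bar n$, this is the definition of the initial data, with $\tilde h_{\bar n}=h_{\bar n}$ and $f'_{\bar n}=0$.

Assume \eqref{ind} for some $n\ge2$. For $\xi\in\Xi_n$, we have $\omega_n(1/N,\xi)\le L_n+(\frac12-\eta)L$. So \eqref{size} gives
\[
\|f_n\|_{\omega_n(1/N)}\le N^Ce^{-\eta L}\le\varrho_n:=e^{-0.9\eta L}.
\]
Also $e^{-\eta L_n/4}\le\varrho_n^3$. Lemma \ref{lem:solve} therefore continues the solution through stage $n$. Let $\tilde h_{n-1}^\xi$ be the Fourier coefficient of $v(1/M)$ at $\xi\in\Xi_{n-1}$, and let $f'_{n-1}$ collect the frequencies outside $\pm\Xi_{n-1}$. By \eqref{w3},
\[
\|f'_{n-1}\|_{\omega_{n-1}(1/M)}\le N^C\varrho_n\le e^{-\eta L/4}.
\]
A frequency $\xi\in\Xi_{n-1}$ does not occur in $v^{(1)}$. Since $\Xi_{n-1}\subset[M,2M)$, its only representation as a sum of two elements of $\pm\Xi_n$ is $(N+\xi)-N$. Hence its coefficient in $v^{(2)}(1/M)$ is $\cB_{N,\xi}(\tilde h_n^{N+\xi},\tilde h_n^N)$. By Lemma \ref{lem:solve} and \eqref{w2},
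\[
\big\|\tilde h_{n-1}^\xi-\cB_{N,\xi}(\tilde h_n^{N+\xi},\tilde h_n^N)\big\|\le N^C\varrho_n^3e^{-(1-2\eta-8\eta^2)L}\le e^{-(1+0.6\eta)L}.
\]
Replacing $\tilde h_n$ by $h_n$ changes $\cB_{N,\xi}$ by at most $N^Ce^{-A_{n-1}-\eta L_n/4}\le e^{-2L}$. As $\|h_{n-1}^\xi\|=e^{-(1+o(1))L}$, this proves \eqref{ind} for $n-1$.

At stage $1$, we have $\|f_1\|_{\omega_1(1/N_1)}\le N_1^Ce^{-L_0/2}\le\varrho_1:=e^{-0.4L_0}$ and $e^{-\eta L_1/4}\le\varrho_1^3$. So Lemma \ref{lem:solve} continues the solution to $\tau=t_0$. The vector $\tilde h:=\tilde h_1^{N_1}$ is $N_1$-good, and $v^{(2)}$ contains only the frequencies $0$ and $\pm2N_1$. By Lemma \ref{lem:lin}(ii), at the time $\tau$ with $r_{N_1}(\tau)=r_*$,
\begin{equation}\label{nonzero}
|\av{v^{N_1}(\tau)}|\ge N_1^{-C}e^{-L_0/2}-N_1^Ce^{-1.2L_0}\ge e^{-L_0}.
\end{equation}

\paragraph{Step 4: the limit.}
By \eqref{w1}, on stage $n$ we have, for every $l\geq0$,
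\begin{equation}\label{flat}
\sup_z\|\partial_z^lv(\tau,z)\|\le C_lN_n^{l+C}\varrho_n\le C_lN_n^{l+C}\exp(-cN_n^{1/8}).
\end{equation}
For fixed $l$, the right-hand side tends to $0$ as $n\to\infty$. It also tends to $0$ uniformly in $n$ as $N_0\to\infty$. Differentiating \eqref{main}, whose right-hand side vanishes at $v=0$, gives bounds with the same two properties for all mixed derivatives in $(\tau,z)$.

The embedding $E\subset C(I)$ is compact. Hence, along a subsequence $\bar n\to\infty$, the solutions converge with all $(\tau,z)$-derivatives, as $C(I)$-valued functions, uniformly for $\tau$ in compact subsets of $(0,t_0]$. The limit $v$ is periodic in $z$ and solves \eqref{v}--\eqref{delta}. All its derivatives tend to zero as $\tau\downarrow0$, so it extends smoothly by zero to $\tau\le0$, that is, to $t\ge t_0$. Define $\delta$ by \eqref{delta}. Then $a=\hat a+\delta$ belongs to $C_b^\infty$, and $\hat V+v$ solves \eqref{V}. By Lemma \ref{lem:char}, $\bu=a/\sigma$ is an equilibrium. It is $\varepsilon$-close to $\hat u$ in $C^k$ if $N_0$ is large.

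The bound \eqref{nonzero} passes to the limit, so $v$ depends on $z$. By uniqueness for \eqref{V}, so does $\delta$. The translates $\delta(\tau,z+z_0)$ thus give a continuum of distinct equilibria. This proves (i).

\paragraph{Step 5: the initial value.}
Return to finite $\bar n$ and to stage $1$. Let $h_0=\cB_{N_1,0}(\tilde h,\tilde h)$. By Lemma \ref{lem:quad}, $\av{h_0}_{1/N_0}\ge c\|h_0\|$ and $\|h_0\|=e^{-(1+o(1))L_0}$. We have $\int_0^{1/N_0}D(\tau,N_1)d\tau\ge cN_0N_1$ and $D(\cdot,2N_1)\ge D(\cdot,N_1)$. By Lemma \ref{lem:lin}(i), it follows that $v^{(1)}(\tau)=O(e^{-N_1})$ for $\tau\ge1/N_0$, and that the coefficients of $v^{(2)}(t_0)$ at $\pm2N_1$ are $O(e^{-N_1})$. Therefore
\[
v(t_0,z)=\Gamma_0(t_0,1/N_0)h_0+O(e^{-1.1L_0}),
\]
uniformly in $z$. Since $\|\cL_0\|\le C$, we obtain
\[
\cJ[\hat V+v]-\cJ[\hat V]=\av v+O(\|v\|^2)\ge\big(c-Ct_0-o(1)\big)\|h_0\|\qquad\text{at }\tau=t_0.
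\]
For $t_0\le t_*:=c/(2C)$, this is at least $e^{-2L_0}$, and the bound passes to the limit $\bar n\to\infty$. As $\tau=t_0$ means $t=0$, the formula for $J$ in Lemma \ref{lem:char} gives (ii). The last assertion of the theorem follows from (i) and Theorem \ref{thm:uniq}.\qed

\begin{remark}
(i) By \eqref{flat}, $|\delta|\le|\nu|/2$ for large $N_0$. Thus $Z$ is a nondegenerate diffusion before $t_0$. From every state at time $0$, the portfolio actually held differs from $\hat u$ with positive probability.

(ii) A portfolio constraint $\mathbb U$ whose interior contains $\hat u([0,T])$ does not restore uniqueness, because for small $\varepsilon$ the new equilibria take values in $\mathbb U$.
\end{remark}

\section{Applications}\label{sec:app}
We now verify Assumption \ref{ass} for the two families of preferences treated in \cite{LXZ}, and compare them with expected utility.

\begin{example}[Mixed CRRA utility]\label{ex:mix}
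Let $\mu$ be constant. Let $\bF$ be supported in $(-\infty,0]$ or in $[0,1)$, and suppose that it is not a Dirac measure. By \eqref{base}, $-\partial_t(\hat V-\cJ[\hat V])=\frac12\hat a^2(\gamma-\av\gamma)$. Differentiating the density of $\pi[\hat V]$ gives
\[
-\frac d{dt}\av\gamma=\tfrac12\hat a^2\av{\gamma(\gamma-\av\gamma)^2}.
\]
The integrand has one sign on the support of $\bF$. The integral could vanish only if $\pi[\hat V]$ were carried by $\{0,\av\gamma\}$, which is impossible for a non-Dirac measure with mean $\av\gamma$. Since $\hat u=\mu/(\sigma^2(1-\av\gamma))$, Assumption \ref{ass} holds for every $T$. For instance, Theorem \ref{thm:mult} applies to
\[
F(x)=\tfrac12\big(\log x+1-1/x\big),
\]
the equal mixture of relative risk aversions $1$ and $2$, for all $\mu\ne0$, $\sigma>0$ and $T>0$.
\end{example}

\begin{example}[Weighted utility]
Let $F(x)=x^{\gamma_+}-x^{\gamma_-}$ with $-1<\gamma_-<0<\gamma_+<1$. Up to a positive factor, this is the mixture with masses proportional to $|\gamma_\pm|$ at $\gamma_\pm$. By \cite[Example 4.8]{LXZ}, $\hat u(t)=\mu(t)/(\sigma^2(1-\gamma_+-\gamma_-))$. Hence Assumption \ref{ass} holds whenever $\mu'$ has no zero.
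\end{example}

\begin{remark}
If $\bF$ is a Dirac measure, then $\hat u$ is the only equilibrium in every $\U_\theta$. Indeed, for an equilibrium the drift \eqref{drift} is nonpositive at the atom under every admissible strategy. So every equilibrium is optimal, $V=\hat V$ at the atom, and Lemma \ref{lem:char} gives $a=\hat a$. Consequently, for constant $\mu$ and $\bF$ supported on one side of $0$, the equilibrium in $\bigcup_\theta\U_\theta$ is unique exactly when $F$ is a single CRRA utility function.
\end{remark}

\section{Conclusions}
Under Assumption \ref{ass}, the uniqueness theorem of \cite{LXZ} extends to smooth feedback on $X/S^\theta$ exactly when the deterministic equilibrium does not hold the fraction $\theta$ at any positive date. Otherwise there is a continuum of smooth equilibria, although the stock price is irrelevant to payoffs. The equilibria constructed here are small perturbations of $\hat u$, and they use the stock price. We have not determined how far from $\hat u$ such equilibria can be, nor whether uniqueness for feedback on wealth alone persists under mere local Lipschitz continuity.

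\begin{appendices}
\section{Some proofs}
\subsection{Proof of Theorem \ref{thm:uniq}}\label{app:uniq}
In this proof, constants may depend on $\theta$ and on the strategy. Let $\bu\in\U_\theta$ be an equilibrium, and let $t_0\in[0,T]$ be minimal such that $\bu=\hat u$ on $[t_0,T)$. Suppose that $t_0>0$. Then $v=0$ at $\tau=0$, and $\nu(0)\ne0$. On a short interval $0\le\tau\le\tau_1$, we therefore have $\nu^2\ge c$, and $v,v_z,v_{zz}$ are uniformly $O(\tau_1)$. So \eqref{v} and \eqref{delta} hold there, and $H_1$ and $\delta$ are $O(\tau_1)$.

Write $|\cdot|$ for the norm of $L^2(\bF)$, and let $w=\av v$. The total variation of $\pi[\hat V+v]-\pi[\hat V]$ is at most $C|v|$. Hence \eqref{delta} gives $|\delta|\le C(|w_{zz}|+|v|+|v_z|)$. From \eqref{v} and $\av b=0$, we obtain
\begin{align*}
|v_\tau-\tfrac12\nu^2v_{zz}|&\le C\big(|w_{zz}|+|v|+|v_z|\big),\\
|w_\tau-\tfrac12\nu^2w_{zz}|&\le C\big(\tau_1|w_{zz}|+|v|+|v_z|\big).
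\end{align*}
Let all integrals be taken against $dz/\cosh z$, and put $\mathcal E=\int(|v|^2+|v_z|^2)$. For small $\tau_1$, integration by parts and Young's inequality give
\[
\mathcal E'\le C\mathcal E+C\int w_{zz}^2,\qquad\frac d{d\tau}\int w_z^2\le C\mathcal E-c\int w_{zz}^2 .
\]
For a large constant $B$, it follows that $(\mathcal E+B\int w_z^2)'\le C\mathcal E$. Gronwall's inequality gives $v=0$, and hence $\delta=0$, on $[0,\tau_1]$. This contradicts the minimality of $t_0$. Thus $t_0=0$, and $\bu=\hat u$ on $[0,T]$ by continuity.

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}
The operator $\cL_0$ is bounded, and $\cL_{-\xi}$ is the complex conjugate of $\cL_\xi$. So let $\xi\ge1$ and $v'=\cL_\xi v$. Put $w=\av v$ and $g=\av{bv}$. The density of $\pi[\hat V]$ is smooth in $\tau$, and $\av b=0$. Hence \eqref{main} and \eqref{ell} give
\begin{align}
w'&=-\tfrac12\nu^2\xi^2w+i\nu\xi g+O\big((1+\tau^2\xi)\|v\|\big),\label{A1}\\
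v'&=-\tfrac12\nu^2\xi^2v+\frac bR\big(i\xi g-\nu\xi^2w\big)+O\big((1+\tau\xi)\|v\|\big).\label{A2}
\end{align}
Derivatives of norms below are upper Dini derivatives.

\paragraph{The region $\tau^2\xi\ge K^2$.}
Let $K\ge1$ and $\mathsf n=\|v\|+K|w|/\tau$. Since $1/\tau\le\xi$, we get from \eqref{A1} and \eqref{A2}
\[
\mathsf n'\le\big(-\tfrac12\nu^2\xi^2+C\tau^2\xi^2/K+CK\xi\big)\mathsf n\le\big(-\tfrac12\nu^2+C\tau^2/K\big)\xi^2\,\mathsf n,
\]
with $C$ independent of $K$. Fix $K$ large and $c_0$ small so that $\mathsf n'\le-2D\,\mathsf n$ and $r_K:=K|\nu_1|/\sqrt\alpha\ge2$.

\paragraph{The region $\tau\le K/\sqrt N$, where $N\le\xi\le N+\sqrt N$.}
Use the time $r=r_N(\tau)\le r_K$ and write $\Lambda=\Lambda(N)$, so that $\alpha N\,d\tau=\Lambda\,dr$. Let $\varsigma$ be the sign of $\nu_1$, and put
\[
\tilde w=\varsigma\sqrt{\alpha N}\,w,\qquad\tilde v=v-bg/q .
\]
We have $\nu=\varsigma r\sqrt{\alpha/N}+O(1/N)$ and $q/R=\alpha+O(N^{-1/2})$. Up to errors $O(\|v\|+|\tilde w|)$, equations \eqref{A1} and \eqref{A2} become
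\[
\frac d{dr}\begin{pmatrix}\tilde w\\ g\end{pmatrix}=\Lambda\left[\begin{pmatrix}0&ir\\-r&i\end{pmatrix}-\frac{r^2}2\right]\begin{pmatrix}\tilde w\\ g\end{pmatrix},\qquad\frac{d\tilde v}{dr}=-\Lambda\frac{r^2}2\tilde v .
\]
The displayed $2\times2$ matrix has the eigenvalues $m_\pm=\frac i2\big(1\mp\sqrt{1+4ir^2}\big)$. They are distinct for all $r\ge0$, and $m_-\ne0$. Moreover,
\[
\re m_+-r^2/2=\rho(r),\qquad \re m_+=-\re m_-\ge cr^2\quad\text{on }[0,r_K].
\]
Expand in eigenvectors:
\[
(\tilde w,g)=y_+\,(1,\ r/m_-)+y_-\,(ir/m_-,\ 1).
\]
This change of basis is smooth and invertible on $[0,r_K]$, with determinant $1-m_+/m_-$. Let $Y=|y_-|+\|\tilde v\|$. Then $|y_+|+Y\asymp\|v\|+\sqrt N|w|$, and
\begin{equation}\label{diag}
\frac{dy_+}{dr}=\Lambda\Big(m_+-\frac{r^2}2\Big)y_++O(|y_+|+Y),\qquad\frac{dY}{dr}\le\Lambda(\rho-cr^2)Y+C(|y_+|+Y).
\end{equation}
By Gronwall's inequality, $|y_+|+Y$ grows by at most the factor $C\exp(\Lambda\int\rho\,dr)$. Take $N=\xi$. At $\tau=K/\sqrt\xi$, the norm $\|v\|+\sqrt\xi|w|$ equals $\mathsf n$. In its own region, each of these two norms lies between $\|v\|$ and $C\|v\|/\tau$. This proves (i).

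\paragraph{Good initial data.}
Let $N$ be large, $N\le\xi\le N+\sqrt N$, and let $v(1/N)=h$ be $N$-good. At $r_0=r_N(1/N)=O(N^{-1/2})$, we have $|y_+|\asymp\sqrt N|\av h_{1/N}|$ and $Y\le CN^{-1/4}|y_+|$. Put
\[
\mathsf e(r)=|y_+(r_0)|\exp\Big(\Lambda\int_{r_0}^r\rho\Big).
\]
Then $|y_+|+Y\le C\mathsf e$, and the second part of \eqref{diag} gives
\[
\frac{Y}{\mathsf e}(r)\le CN^{-1/4}e^{-c\Lambda(r^3-r_0^3)}+C\int_{r_0}^re^{-c\Lambda(r^3-r'^3)}dr' .
\]
The right-hand side is $o(1)$ uniformly as $N\to\infty$, and it is $O(1/\Lambda)$ for $r\ge1$. The first part of \eqref{diag} now shows that the derivative of $|y_+|/\mathsf e$ is at least $-C|y_+|/\mathsf e-o(1)$. We conclude that
\begin{equation}\label{dom}
|y_+|\asymp\mathsf e\ \text{ on }[r_0,r_K],\qquad Y\le C|y_+|/\Lambda\ \text{ on }[1,r_K].
\end{equation}
Since $\Lambda\int_{r_0}^{r_*}\rho=L(N)+O(1)$, and $|\tilde w|\asymp|y_+|$ at $r_*$, this proves (ii).

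\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}
Here $o(1)$ refers to $M\to\infty$. For $\tau\le1/M$ and $0\le\xi\le2M$, we have $\|\cL_\xi\|\le CM$. Together with \eqref{A1}, which also holds for $\xi=0$, this gives
\begin{equation}\label{low}
\|\Gamma_\xi(1/M,\tau)\|\le C,\qquad\av{\Gamma_\xi(1/M,\tau)f}_{1/M}=\av f_\tau+O(\|f\|/M),\qquad f\in E.
\end{equation}
The upper bound for $\|h\|$ follows from \eqref{low}, Lemma \ref{lem:lin}(i) and $L(N+\xi)=L(N)+O(1)$.

Now let $h_1,h_2$ be $N$-good. We use the variables of Appendix \ref{app:lin} for both $v_1$ and $v_2$, with the same $N$, and indicate the two solutions by an index.

\paragraph{The source for $r\in[1,2]$.}
By \eqref{ell} and \eqref{dom}, for each of the two modes we have, up to factors $1+O(1/\Lambda)$,
\begin{equation}\label{rel}
g=\frac{r\,y_+}{m_-},\qquad\tilde w=\frac{ir\,g}{m_+},\qquad\ell=\frac{Nm_+g}{R(0)} .
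\end{equation}
In particular, $|\ell|\asymp N|y_+|\asymp N\|v\|$. Define
\[
\Pi(r)=\Big|\frac{Nrm_+}{R(0)m_-}\Big|^2y_{1,+}\,\overline{y_{2,+}} .
\]
Then $\ell_1\bar\ell_2=(1+O(1/\Lambda))\Pi$, and \eqref{diag} and \eqref{dom} give
\begin{equation}\label{Pi}
\Pi'=\big(2\Lambda\rho+O(1)\big)\Pi .
\end{equation}
From \eqref{v},
\[
\cQ=b\,\ell^{(2)}+\ell\big(\nu v_{zz}+(b+\gamma\nu)v_z\big)-\tfrac12(1-\gamma)\ell^2+\tfrac12\nu^2\gamma v_z^2,
\]
where $\ell^{(2)}$ is the quadratic part of \eqref{delta}. In the present range, $|\nu|\asymp N^{-1/2}$, and each $\partial_z$ contributes a factor $O(N)$. The quadratic part of the numerator of \eqref{delta} therefore contributes $O(N^{3/2}\|v_1\|\|v_2\|)$. The linear part of the denominator is $-w_{zz}+O(N\|v\|)$. Also $v=bg/q+\tilde v$, with $\|\tilde v\|\le C\|v\|/\Lambda$. Hence, up to terms that contribute $O(|\Pi|)$ to $Q_{12}$,
\[
\cQ=b\,\ell\,\partial_z^2\Big(\frac{\nu g}q+\frac wR\Big).
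\]
By \eqref{rel},
\[
\frac{\nu g}q+\frac wR=\varsigma\alpha^{-1/2}N^{-3/2}\,r\Big(\frac1{m_+}+\frac i{m_+^2}\Big)\ell+O(N^{-2}|\ell|).
\]
On the other hand, $\av b=0$ and \eqref{ell} show that $\av\cQ=\frac12R\ell^2$, up to terms that contribute $O(N\|v_1\|\|v_2\|)$. Altogether,
\begin{equation}\label{Q12}
Q_{12}=\sqrt N\,\Theta(r)\,\Pi\,b+Q',\qquad\|Q'\|\le C|\Pi|,\qquad\av{Q'}_\tau=(R(0)+o(1))\Pi,
\end{equation}
where $\Theta(r)=-2\varsigma\alpha^{-1/2}r\re\big(m_+^{-1}+im_+^{-2}\big)$.

At $r=r_*$, we have $\sqrt{1+4ir^2}=2+i\sqrt3$ and $m_+=e^{-i\pi/6}$. Since $\re(e^{i\pi/6}+ie^{i\pi/3})=0$, it follows that $\Theta(r_*)=0$. Therefore $\Theta/\rho$ is smooth on $[1,2]$.

\paragraph{Integration.}
Let $\Pi_*=\Pi(r_*)$ and
\[
\Upsilon=\int_1^2\exp\Big(2\Lambda\int_{r_*}^r\rho\Big)dr\asymp\Lambda^{-1/2}.
\]
By \eqref{Pi}, $\Pi(r)=\Pi_*\exp\big(2\Lambda\int_{r_*}^r\rho+O(|r-r_*|)\big)$. The mass of the integral $\Upsilon$ concentrates at $r_*$, so
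\[
\int_1^2|\Pi|\,dr\le C|\Pi_*|\Upsilon,\qquad\int_1^2\Pi\,dr=(1+o(1))\Pi_*\Upsilon .
\]
For $r\notin(1,2)$, we have $\|Q_{12}\|\le N^Ce^{-c\Lambda}|\Pi_*|$. This follows from $|y_+|+Y\le C\mathsf e$ for $r\le r_K$, and from the decay of $\mathsf n$ afterwards. These times are thus negligible.

Put $\mathbf b(r)=\Gamma_\xi(1/M,\tau)b(\tau)$. By \eqref{low}, $\|\mathbf b\|\le C$ and $\av{\mathbf b}_{1/M}=o(1)$. Also $\|d\mathbf b/dr\|\le CM/\sqrt N=o(1)$. By \eqref{Pi},
\[
\int_1^2\sqrt N\,\Theta\,\Pi\,\mathbf b\,dr=\frac{\sqrt N}{2\Lambda}\int_1^2\frac\Theta\rho\big(\Pi'+O(1)\Pi\big)\mathbf b\,dr .
\]
We integrate the term containing $\Pi'$ by parts. The boundary terms are $O(e^{-c\Lambda}|\Pi_*|)$. The remaining integrands are bounded scalar multiples of $\Pi\,\mathbf b$ and of $\Pi\,d\mathbf b/dr$. So the integral has norm $O(|\Pi_*|\Upsilon)$, and its mean $\av\cdot_{1/M}$ is $o(|\Pi_*|\Upsilon)$.

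Adding the contribution of $Q'$, by means of \eqref{low} and \eqref{Q12}, we find
\[
h=\frac\Lambda{\alpha N}\,\Pi_*\Upsilon\,h^\circ,\qquad\|h^\circ\|\le C,\qquad\av{h^\circ}_{1/M}=R(0)+o(1).
\]
By \eqref{dom}, $|\Pi_*|\asymp N^3e^{2L(N)}|\av{h_1}_{1/N}\av{h_2}_{1/N}|$. This gives the two remaining inequalities. If $\xi=0$ and $h_1=h_2$, then $\cQ$ is evaluated at a real function. So $h$ is real, and $\Pi_*>0$ gives $\av h_{1/M}>0$.

\subsection{Proof of Lemma \ref{lem:solve}}\label{app:solve}
By Lemma \ref{lem:lin}(i) and \eqref{weight},
\[
e^{\omega(\tau,\xi)-\omega(\tau',\xi)}\|\Gamma_\xi(\tau,\tau')\|\le\frac C{\tau_1}\exp\Big(-\int_{\tau'}^\tau D\Big).
\]
Moreover,
\[
(1+\xi^2)\int_{\tau_1}^\tau\exp\Big(-\int_{\tau'}^\tau D\Big)d\tau'\le C\tau_1^{-4}.
\]
This is immediate for $|\xi|\le K^2\tau_1^{-2}$, and otherwise it follows from $D\ge c_0\tau_1^2\xi^2$. Let $\tn\cdot_0$ be the norm $\tn\cdot$ without the factor $1+\xi^2$. Let $\Gamma$ denote the linear evolution from time $\tau_1$, and let $\mathcal I$ be the Duhamel operator. With $B=C\tau_1^{-5}$, we have shown that
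\[
\tn{\Gamma f}\le B\|f\|_{\omega(\tau_1)},\qquad\tn{\mathcal IG}\le B\tn G_0 .
\]
By Cauchy's estimates, the $l$-linear Taylor coefficient of $\cN$ has norm at most $C^l$, uniformly in $\tau$. Since $\omega$ is subadditive, the same bound holds for its action on Fourier series in the norm $\tn\cdot_0$. On a fixed small ball, therefore,
\[
\tn{\cN(v)-\cN(\tilde v)}_0\le C\big(\tn v+\tn{\tilde v}\big)\tn{v-\tilde v},\qquad\tn{\cN(v)-\cQ(v)}_0\le C\tn v^3 .
\]
If $B^2\varrho$ is small, then $v\mapsto\Gamma(f+f')+\mathcal I\cN(v)$ is a contraction on the real functions with continuous Fourier coefficients and $\tn v\le4B\varrho$. The fixed point is a classical solution, because the series for $v$, $v_z$, $v_{zz}$ and $v_\tau$ converge uniformly. It satisfies $\tn{v-v^{(1)}}\le CB^3\varrho^2$. Finally,
\[
v-v^{(1)}-v^{(2)}=\Gamma f'+\mathcal I\big(\cN(v)-\cN(v^{(1)})\big)+\mathcal I\big(\cN(v^{(1)})-\cQ(v^{(1)})\big)
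\]
has norm at most $CB^5\varrho^3$.
\end{appendices}

\begin{thebibliography}{99}
\bibitem{BKM} T. Bj\"ork, M. Khapko, and A. Murgoci, \emph{On time-inconsistent stochastic control in continuous time}, Finance Stoch., 21 (2017), pp.~331--360.
\bibitem{CLWX} W. Cheng, Z. Liang, S. Wang, and J. Xia, \emph{Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics}, arXiv:2512.00830.
\bibitem{CDP} A. Cheskidov, M. Dai, and S. Palasek, \emph{Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier--Stokes equations}, arXiv:2511.09556.
\bibitem{Chew} S. H. Chew, \emph{A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox}, Econometrica, 51 (1983), pp.~1065--1092.
\bibitem{Christ} M. Christ, \emph{Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation}, arXiv:math/0503366.
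\bibitem{CP} M. P. Coiculescu and S. Palasek, \emph{Non-uniqueness of smooth solutions of the Navier--Stokes equations from critical data}, arXiv:2503.14699.
\bibitem{Dekel} E. Dekel, \emph{An axiomatic characterization of preferences under uncertainty: weakening the independence axiom}, J. Econom. Theory, 40 (1986), pp.~304--318.
\bibitem{EL} I. Ekeland and A. Lazrak, \emph{Being serious about non-commitment: subgame perfect equilibrium in continuous time}, arXiv:math/0604264.
\bibitem{Grenier} E. Grenier, \emph{On the nonlinear instability of Euler and Prandtl equations}, Comm. Pure Appl. Math., 53 (2000), pp.~1067--1091.
\bibitem{HJ} X. D. He and Z. L. Jiang, \emph{On the equilibrium strategies for time-inconsistent problems in continuous time}, SIAM J. Control Optim., 59 (2021), pp.~3860--3886.
\bibitem{HQSZ} T. Y. Hou, X. Qin, P. Song, and W. Zhang, \emph{A viscous cascade construction of nonunique Leray--Hopf solutions to the unforced 3D Navier--Stokes equations}, arXiv:2611.06117.
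\bibitem{HJZ} Y. Hu, H. Jin, and X. Y. Zhou, \emph{Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium}, SIAM J. Control Optim., 55 (2017), pp.~1261--1279.
\bibitem{Kunita} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{LP} Q. Lei and C. S. Pun, \emph{On the well-posedness of Hamilton--Jacobi--Bellman equations of the equilibrium type}, arXiv:2307.01986.
\bibitem{LWX} Z. Liang, S. Wang, and J. Xia, \emph{An integral equation in portfolio selection with time-inconsistent preferences}, arXiv:2412.02446.
\bibitem{LXY} Z. Liang, J. Xia, and F. Yuan, \emph{Dynamic portfolio selection for nonlinear law-dependent preferences}, arXiv:2311.06745.
\bibitem{LXZ} Z. Liang, J. Xia, and K. Zhang, \emph{Equilibrium stochastic control with implicitly defined objective functions}, arXiv:2312.15173.
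\bibitem{LMW1} Q. L\"u, B. Ma, and H. Wang, \emph{Global well-posedness of fully nonlinear equilibrium HJB equations}, arXiv:2612.24784.
\bibitem{LMW2} Q. L\"u, B. Ma, and H. Wang, \emph{Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations}, arXiv:2612.35173.
\bibitem{Metivier} G. M\'etivier, \emph{Counterexamples to Holmgren's uniqueness for analytic non linear Cauchy problems}, Invent. Math., 112 (1993), pp.~217--222.
\bibitem{Strotz} R. H. Strotz, \emph{Myopia and inconsistency in dynamic utility maximization}, Rev. Econom. Stud., 23 (1955), pp.~165--180.
\end{thebibliography}

\end{document}
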